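# Two-scale tracking of a moving sparse subspace at the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belomestny and Krymova bounded the error of the sparse subspace tracker SCPAST when the subspace does not move. We let the subspace move and determine the minimax tracking error in the sparse regime, up to constants independent of the rank $d$ and the dimension. For basis vectors in a weak-$l_r$ ball with $r<1$, the steady-state error grows as $d^{2/5}$. The usual balance between the stationary error and the drift over one window predicts a smaller error, which we show to be unattainable. The optimal rate is attained by a modification of SCPAST that works on two time scales. Without drift, the result improves the SCPAST bound by a power of $d$.

## 1 Introduction

A subspace tracker maintains an estimate of the $d$ leading principal directions of an $n$-dimensional stream whose covariance changes in time. PAST [1] and its constrained version CPAST [2] are standard examples. For large $n$, Belomestny and Krymova [3] combined CPAST with the iterative thresholding of Ma [4] and called the result SCPAST. Their main theorem [3, Theorem 2] concerns a *fixed* subspace with eigenvectors in weak-$l_r$ balls. For a common radius $s$, its leading term is
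$$
d\,s^r\,(h^2L/t)^{1-r/2}.\tag{1}
$$
Here $t$ is the number of observations, $h$ is an effective noise level and $L$ is logarithmic in $n$ and the horizon.

For a fixed subspace, (1) is optimal when $d$ is bounded [4, 5]. For growing $d$, the minimax theory in [6, 7, 8] treats either the Frobenius loss or eigenvectors with a common support. Streaming methods for a fixed sparse subspace are analysed in [9, 10]. For a subspace that moves by at most $\delta$ per step but is not sparse, Bienstock, Jeong, Shukla and Yun [11] found the steady-state squared error $(h^2n\delta)^{2/3}$, up to logarithms. We know of no published minimax result for a subspace that is both sparse and moving.

We give such a result for every $r\in(0,2)$, covering the transient period as well as the steady state. It is not obtained by inserting the best window length into a stationary bound. When $r<1$, the supports can be rearranged much faster than a large spectral error can build up, and this changes the exponent of $d$.

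Several of our tools are borrowed. Block power iterations with row truncation appear in [9], and diagonal screening is due to [12]. Adding and subtracting artificial noise to obtain a Gaussian regression is taken from [7]. Selection by pairwise tests follows [13]. The lower bound tests one row at a time against a mixture, as in [14], with sparse mixtures of the kind used for linear functionals [15].

Section 2 describes the model. Section 3 presents the method and its error bounds, and Section 4 the lower bound. Section 5 deduces the theorems from lemmas that are proved in Appendix A.

## 2 Main setup

We observe
$$
x(t)=\zeta(t)+\xi(t),\qquad \zeta(t)\sim\mathcal N\big(0,V(t)\Lambda(t)V^\top(t)\big),\quad \xi(t)\sim\mathcal N(0,I_n),
$$
for $t=1,\dots,T$. All the $\zeta(t)$ and $\xi(t)$ are independent, and $n\ge3$. The deterministic $n\times d$ matrix $V(t)$ has orthonormal columns, and $P(t)=V(t)V^\top(t)$. As in [3], the loss is
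$$
l(W,Q)=\|WW^\top-QQ^\top\|^2=\|(I-WW^\top)Q\|^2,
$$
where $\|\cdot\|$ is the spectral norm. We assume the following for all $t$.

* **(A1)** $\lambda I\preceq\Lambda(t)\preceq\tau\lambda I$, with known $\lambda>0$ and $\tau\ge1$.
* **(A2)** Each column $v$ of $V(t)$ satisfies $|v|_{(k)}\le sk^{-1/r}$, where $|v|_{(k)}$ is its $k$-th largest entry in modulus, $s\ge1$ and $0<r<2$. Equivalently, for each $y>0$ at most $(s/y)^r$ entries exceed $y$ in modulus.
* **(A3)** $l(V(t+1),V(t))\le\delta^2$.

No continuity is required of $\Lambda(t)$ or of the basis $V(t)$. The model analysed in [3] has $\delta=0$. Put
$$
h^2=\frac{\lambda+1}{\lambda^2},\qquad L=\log(n\vee T).
$$
Unless stated otherwise, constants depend only on $r$ and $\tau$. This includes those hidden in $\lesssim$ and $\asymp$.

## 3 Two-scale SCPAST

### 3.1 The two time scales

Let
$$
\Phi(x)=\begin{cases}(1+x)^{(1-r)/2},&r<1,\\ \log(e^2+x),&r=1,\\ 1,&r>1.\end{cases}
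$$
Define the short scale $m_*$ by $\delta^2m_*^2=s^r(h^2/m_*)^{1-r/2}$, and set
$$
\Psi(w)=s^rd^{r/2}\Big(\frac{h^2L}{w}\Big)^{1-r/2}\,\Phi\Big(\frac dL\Big(1\vee\frac w{m_*}\Big)\Big).
$$
The function $\Psi$ is decreasing. The long scale $w_*$ is the solution of $\Psi(w_*)=\delta^2w_*^2$. Since $\Psi(m_*)\ge\delta^2m_*^2$, we have $w_*\ge m_*$. For $\delta=0$ put $m_*=w_*=\infty$. Finally, let
$$
m(t)=t\wedge m_*,\qquad w(t)=t\wedge w_*,\qquad \psi(t)=\Psi(w(t)).
$$

The minimax rate will be $\psi(t)$. Solving for $w_*$ gives, for $t\ge w_*$,
$$
\psi(t)\asymp e_*\cdot\begin{cases}(d^rL^{2-r})^{2/(6-r)}+(dL)^{2/5},&r<1,\\ (dL)^{2/5}\log^{4/5}(e+d^3/L^2),&r=1,\\ (d^rL^{2-r})^{2/(6-r)},&r>1,\end{cases}\tag{2}
$$
where $e_*=\delta^2m_*^2=\big(s^r(h^2\delta)^{1-r/2}\big)^{4/(6-r)}$. For $r<1$, the term $(dL)^{2/5}$ dominates once $d\ge L^{2/3}$.

### 3.2 Initialization and main steps

Any initial estimate $\widehat V(t_0)$ with loss at most $1/4$ can be used. One choice is diagonal screening. Let $\widehat\Sigma$ be the empirical covariance of the first $t_0$ observations, and let $G=\{i:\widehat\Sigma_{ii}>1+160\sqrt{L/t_0}\}$. Take the $d$ leading eigenvectors of $(\widehat\Sigma-I)_{GG}$, padded with zeros.

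Write $g(y,\beta)=\operatorname{sign}(y)(|y|-\beta)_+$ and $[y]_c=(-c)\vee(y\wedge c)$. Given a unit vector $a\in\mathbb R^D$, put $\omega_j=1+\sqrt L|a_j|$ and
$$
\varphi_{0j}(y)=[y]_{\omega_j},\qquad \varphi_{qj}(y)=[y]_{2^q\omega_j}-[y]_{2^{q-1}\omega_j}\quad(q\ge1).
$$
These functions are odd, nondecreasing and 1-Lipschitz, and $\sum_q\varphi_{qj}(y)=y$. For $Y\in\mathbb R^{n\times D}$ define the *layered thresholding* $\mathcal L(Y,a)\in\mathbb R^n$ by
$$
\mathcal L(Y,a)_i=\sum_{q\ge0}g\Big(\sum_{j=1}^Da_j\varphi_{qj}(Y_{ij}),\ \beta_q\Big),\qquad \beta_q=56\cdot2^{-q}\sqrt L .
$$

Fix a $1/2$-net $\mathcal A$ of the unit sphere of $\mathbb R^d$ with $|\mathcal A|\le5^d$. To *assemble* vectors $(\widehat\theta_a)_{a\in\mathcal A}$ means to take a matrix $\widehat\Theta$ minimizing $\max_a\|\widehat\Theta a-\widehat\theta_a\|$. For every $n\times d$ matrix $\Theta$,
$$
\|\widehat\Theta-\Theta\|\le2\max_a\|(\widehat\Theta-\Theta)a\|\le4\max_a\|\widehat\theta_a-\Theta a\|.\tag{3}
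$$

The method runs in stages. A stage starting at time $t=t_i$ consists of $N$ blocks of length $m$, where
$$
m=\lfloor m(t)\rfloor,\qquad N=\lfloor w(t)/m\rfloor,\qquad w=mN.\tag{4}
$$
It ends at $t_{i+1}=t_i+w$. Put $W=\widehat V(t_i)$, $\sigma^2=16\tau h^2/m$ and $\bar\sigma=\sigma/\sqrt N$. Below, $z(u)$, $Z_b'$, $Z_b''$ and $Z_b'''$ are independent standard Gaussian arrays generated by the algorithm.

1. *Multiplication.* With $f(u)=W^\top(x(u)+z(u))$, accumulate over each block $b$
$$
\Upsilon_b=\frac1{m\lambda}\sum_u(x(u)-z(u))f^\top(u),\qquad \Gamma_b=\frac2{(m\lambda)^2}\sum_uf(u)f^\top(u).
$$
Set $Y_b^\pm=\Upsilon_b+Z_b'(\tfrac{\sigma^2}2I-\Gamma_b)_+^{1/2}\pm\tfrac\sigma{\sqrt2}Z_b''$ and $\bar Y^\pm=N^{-1}\sum_bY_b^\pm$.

2. *Thresholding.* The *plain candidate* is assembled from the vectors $g(\bar Y^+a,\bar\sigma\sqrt{2L})$, with $g$ applied entrywise.

   Let $\mathcal Q$ be a $\sigma$-net of the $d\times d$ matrices with singular values in $[1/10,2\tau]$, with $|\mathcal Q|\le(1+4\tau/\sigma)^{d^2}$. For $Q=(Q_1,\dots,Q_N)\in\mathcal Q^N$, let $Y_Q$ be the $n\times dN$ matrix with blocks
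$$
(10\sigma)^{-1}Y_b^+Q_b^{-1}+Z_b'''\big(I-Q_b^{-\top}Q_b^{-1}/100\big)^{1/2}.
$$
For $a\in\mathcal A$ let $\tilde a=(Q_1a,\dots,Q_Na)\in\mathbb R^{dN}$. The *layered candidate* indexed by $Q$ is assembled from the vectors
$$
\frac{10\sigma\|\tilde a\|}N\,\mathcal L\big(Y_Q,\tilde a/\|\tilde a\|\big).
$$

3. *Selection.* Denote the candidates by $\widehat\Theta_c$. Put $p_c^2=3L$ for the plain one and $p_c^2=3L+2N\log|\mathcal Q|$ for the others. For each unordered pair $\{c,c'\}$ fix leading unit singular vectors $u_{cc'},v_{cc'}$ of $\widehat\Theta_c-\widehat\Theta_{c'}$. Let $\widehat\Theta$ be a candidate minimizing
$$
\operatorname{crit}(c)=\max_{c'}\big\{|u_{cc'}^\top(\bar Y^--\widehat\Theta_c)v_{cc'}|-\bar\sigma p_{c'}\big\}+\bar\sigma p_c .
$$

4. *Orthogonalization.* For $t_{i+1}\le t<t_{i+2}$ output $\widehat V(t)=\widehat\Theta(\widehat\Theta^\top\widehat\Theta)^{-1/2}$. If $\widehat\Theta$ is rank deficient, keep $W$.

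Thus individual entries are examined on the short scale, while the thresholds act on sums over the long scale.

The *fast version* uses $N=1$ and $m=w=\lfloor w(t_i)\rfloor$. In place of steps 2 and 3, it forms $\widehat\Theta$ by setting to zero the rows of $\bar Y^+$ whose norm is at most $2\bar\sigma(\sqrt d+\sqrt{8L})$.

### 3.3 Convergence of two-scale SCPAST

**Theorem 1.** *Assume (A1)–(A3) and $l(\widehat V(t_0),V(t_0))\le1/4$. Suppose that, for a sufficiently large constant $C_0$,*
$$
m(t_0)\ge C_0(1+h^2)d^2L,\qquad \psi(t_0)\le1/C_0 .
$$
*Then, with probability at least $1-C(n\vee T)^{-2}$, simultaneously for all $2t_0\le t\le T$,*
$$
l(V(t),\widehat V(t))\le C\psi(t)+C\,\frac{h^2d^2L}{m(t)}.\tag{5}
$$
*The last term can be omitted when $(s^2m(t)/h^2)^{r/2}\ge d^2L$. For $r>1$ it can always be replaced by $Ch^2d/w(t)$.*

**Theorem 2.** *Assume (A1)–(A3), $l(\widehat V(t_0),V(t_0))\le1/4$, $w(t_0)\ge C_0(1+h^2)d^2L$ and $d^2\psi(t_0)\le1/C_0$. Then, with the same probability and for the same $t$, the fast version satisfies $l(V(t),\widehat V(t))\le Cd^2\psi(t)$.*

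The next lemma supplies the initial estimate.

**Lemma 1.** *If $t_0\ge C_0L\{d^2+\lambda^{-2}(ds^r)^{4/(2-r)}\}$ and $d\delta^2t_0^2\le1/C_0$, then diagonal screening gives $l(\widehat V(t_0),V(t_0))\le1/4$ with probability at least $1-2e^{-3L}$.*

**Remark 1.** For $\delta=0$ the method uses neither $s$ nor $r$, and the factor $d$ in (1) becomes $d^{r/2}\Phi(d/L)$. This is at most $C\sqrt d$ for $r<1$ and at most $C\sqrt d\log(ed)$ for $r=1$. It equals $d^{r/2}$ for $r>1$. The proof also shows that for $\delta=0$ the error is at most $C\sum_js_j^r(h^2L/t)^{1-r/2}$ if the columns have individual radii $s_j\in[1,s]$. So the last term of (5) never makes the result worse than (1).

**Remark 2.** The start-up condition in [3, Theorem 2] is weaker than that of Lemma 1, which is of the type used in [4]. We do not rely on it, because the proof of [3, Lemma 6] does not account for the coordinates lost in screening. For example, when $d=\lambda=1$, a flat vector with $k$ nonzero entries raises each of these variances by only $1/k$. For large $k$ this is below the screening threshold when $t_0\asymp kL$.

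**Remark 3.** After initialization, the fast version needs $O(nd)$ memory and $O(nd)$ amortized operations per observation. By Theorem 3 below, it is minimax for bounded $d$. The full version stores $O(Nnd)$ numbers during a stage, with $N\lesssim\sqrt{dL}$, but its search over $\mathcal Q^N$ is not polynomial. For $r>1$ the plain candidate alone suffices. It solves a convex program whose size is polynomial in $n$ when $d=O(\log n)$.

## 4 Lower bound

**Theorem 3.** *Let $A\ge1$, $n\ge n_0(r,A)$ and $t\le T$. Suppose that*
$$
m(t)\ge(1+h^2)d^2L,\quad \Big(\frac{s^2m(t)}{h^2}\Big)^{r/2}\ge d^2L,\quad \psi(t)\le1,\quad \frac{w(t)\psi(t)}{h^2L}\le ne^{-L/A}.\tag{6}
$$
*For every estimator $\widehat V$ based on $x(1),\dots,x(t)$, there is a path satisfying (A2) and (A3), with $\Lambda(\cdot)\equiv\lambda I$, such that*
$$
\mathbf P\big\{l(V(t),\widehat V)\ge c\,\psi(t)\big\}\ge c,\qquad c=c(r,A)>0.
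$$

**Remark 4.** Under (6) the last term of (5) can be omitted, so Theorems 1 and 3 match up to constants. The last condition in (6) says that the effective number of coordinates is polynomially smaller than $n$.

As an example, let $\lambda=s=1$, $(dL)^C\le1/\delta\le n^{1/C}$ and $1/\delta\le t\le T\le n$, with $C$ and $n$ large. Then the conditions of Theorems 1–3 and Lemma 1 hold with $t_0$ a suitable power of $dL$.

**Remark 5.** Let $r<1$ and $d\ge L$. The stationary minimax error from $w$ observations is $s^r(h^2/w)^{1-r/2}\sqrt{dL}$. Balancing it against $\delta^2w^2$ gives $e_*(dL)^{2/(6-r)}$. By Theorem 3 no method attains this, since the true rate is $e_*(dL)^{2/5}$. Balancing (1) against $\delta^2w^2$ gives instead the factor $d^{4/(6-r)}$, which is larger than necessary.

## 5 Scheme of the proofs

For $m,N,w$ given by (4) we have $m(t)/2\le m\le m(t)$, $w(t)/2\le w\le w(t)$ and $N\asymp1\vee w(t)/m_*$. Hence
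$$
\begin{gathered}
\psi(t)\asymp s^rd^{r/2}(h^2L/w)^{1-r/2}\,\Phi(dN/L),\qquad \delta^2w(t)^2\le\psi(t),\\
\delta^2m^2\le s^r(h^2/m)^{1-r/2}\le2\psi(t).
\end{gathered}\tag{7}
$$
The last inequality is immediate if $t\le m_*$. Otherwise $s^r(h^2/m)^{1-r/2}\le2\delta^2m_*^2\le2\delta^2w(t)^2$.

### 5.1 Upper bounds

Consider one stage. Let $V_b$ and $P_b$ be the values of $V(\cdot)$ and $P(\cdot)$ at the end of block $b$. Let $\mathcal F$ be generated by everything before the stage, together with the vectors $\zeta(u)$ and $\xi(u)+z(u)$ within it. Put
$$
\Theta_b=\frac1{m\lambda}\sum_{u\in\text{block }b}\zeta(u)f^\top(u),\qquad \bar\Theta=\frac1N\sum_b\Theta_b .
$$

**Lemma 2.** *Let $l(W,V(t_i))\le1/4$, $\delta w\le1/(100\tau)$ and $m\ge C(1+h^2)d^2L$. Outside an $\mathcal F$-measurable event of probability at most $6Ne^{-5L}$:*

1. *$Y_b^\pm=\Theta_b+\sigma Z_b^\pm$, where, given $\mathcal F$, the $Z_b^\pm$ are independent standard Gaussian matrices;*
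2. *$\|(I-P_b)\Theta_b\|\le2\tau\delta m$, and $R_b=V_b^\top\Theta_b$ has singular values in $[1/10,2\tau]$;*
3. *$\|(I-P_N)\bar\Theta\|\le2\tau\delta w$, and $\bar\Theta$ has singular values in $[1/8,2\tau]$.*

Call a matrix *$\kappa$-sparse* if, for every $y>0$, each column has at most $\kappa y^{-r}$ entries of modulus greater than $y$.

**Lemma 3.** *Let $S\in\mathbb R^{n\times D}$ be $\kappa$-sparse and let $\beta>0$.*

*(a) For each $j$, $\sum_i(|S_{ij}|\wedge\beta)^2\le2\kappa\beta^{2-r}/(2-r)$.*

*(b) For a unit vector $a$ and $c_j\in(0,\infty]$,*
$$
\sum_i\Big(\beta\wedge\sum_j|a_j|(|S_{ij}|\wedge c_j)\Big)^2\lesssim\kappa D^{r/2}\beta^{2-r}+\kappa\beta\sum_j|a_j|\Big(\int_{\beta/\sqrt D}^{c_j}y^{-r}dy\Big)_+ .
$$

The next lemma is the main step. Its matrix $E$ represents the motion inside the blocks. This matrix is not sparse, and its Frobenius norm is too large to be paid for.

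**Lemma 4.** *Let $r\le1$, $\kappa\ge1$ and $Y=S+E+Z\in\mathbb R^{n\times D}$. Here $Z$ is standard Gaussian, $S$ and $E$ are deterministic, $S$ is $\kappa$-sparse, and each column of $E$ has squared norm at most $\kappa$. For a unit vector $a$ and $x>0$, with probability at least $1-e^{-x}$,*
$$
\|\mathcal L(Y,a)-(S+E)a\|^2\lesssim\kappa D^{r/2}L^{1-r/2}\Phi(D/L)+\|E\|^2+x .
$$

**Lemma 5.** *On the event of Lemma 2, with conditional probability at least $1-8e^{-3L}$,*
$$
\|\widehat\Theta-\bar\Theta\|\le\min_c\big\{3\|\widehat\Theta_c-\bar\Theta\|+4\bar\sigma p_c\big\}.
$$

We also use the inequality
$$
|g(\mu+\xi,\beta)-\mu|\le|\mu|\wedge2\beta+(|\xi|-\beta)_+ .\tag{8}
$$
For $|\xi|\le\beta$, the value $g(\mu+\xi,\beta)$ lies between $0$ and $\mu$, and within $2\beta$ of $\mu$. The general case follows because $g(\cdot,\beta)$ is 1-Lipschitz.

**Proof of Theorem 1.** Suppose that $l(W,V(t_i))\le1/4$, and write $\psi=\psi(t_i)$. By (7) and the hypotheses, Lemma 2 applies and $\sigma\le1$. We work on its event, conditionally on $\mathcal F$. Part 3 of that lemma gives
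$$
l^{1/2}(V(t_{i+1}),\widehat V(t_{i+1}))\le16\big(\|\widehat\Theta-\bar\Theta\|+2\tau\delta w\big).\tag{9}
$$
Indeed, (9) is trivial if $\|\widehat\Theta-\bar\Theta\|>1/16$. Otherwise $\widehat\Theta$ has smallest singular value at least $1/16$, and the left side is at most $16\|(I-P_N)\widehat\Theta\|$.

*The plain candidate.* Write $\bar\Theta a=V_Na'+e$, with $\|a'\|\le2\tau$ and $\|e\|\le2\tau\delta w$. Apply (8) with $\beta=\bar\sigma\sqrt{2L}$. For a standard normal $Z$ we have $\mathbf E(|Z|-\sqrt{2L})_+^2\le e^{-L}\le1/n$. Gaussian concentration, a union bound over $\mathcal A$ and (3) therefore give, with probability at least $1-e^{-3L}$,
$$
\|\widehat\Theta_{\rm plain}-\bar\Theta\|^2\lesssim\max_{\|a'\|\le2\tau}\sum_k\big(|(V_Na')_k|\wedge\beta\big)^2+\delta^2w^2+\bar\sigma^2(d+L).
$$

For $r>1$, Lemma 3(b) with $c_j=\infty$ bounds the sum by $Cs^rd^{r/2}\beta^{2-r}\lesssim\psi$. Since $\bar\sigma^2L\lesssim\psi$, Lemma 5 yields $\|\widehat\Theta-\bar\Theta\|^2\lesssim\psi+h^2d/w$.

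For any $r$, the Cauchy–Schwarz inequality and Lemma 3(a) bound the sum by $C\sum_js_j^r\beta^{2-r}$. This quantity also dominates $\bar\sigma^2(d+L)$, which gives the bound stated in Remark 1.

*The layered candidates, for $r\le1$.* Put $\kappa=(s/\sigma)^r\ge1$. By (7), $\delta^2m^2\le\kappa\sigma^2\lesssim\psi$. Choose $Q_b\in\mathcal Q$ with $\|Q_b-R_b\|\le\sigma$. This choice is $\mathcal F$-measurable. Then $Y_Q=S+E+Z$, where $Z$ is standard Gaussian and $S,E$ have blocks
$$
S_b=\frac{V_b}{10\sigma},\qquad E_b=\frac{\{V_b(R_b-Q_b)+(I-P_b)\Theta_b\}Q_b^{-1}}{10\sigma}.
$$
The matrix $S$ is $\kappa$-sparse. Also $\|E_b\|\le1+2\tau\delta m/\sigma\lesssim\sqrt\kappa$. So the columns of $E$ have squared norm at most $C\kappa$, and $\|E\|^2\lesssim N\kappa$. Moreover,
$$
10\sigma(S+E)\tilde a=N\bar\Theta a,\qquad \|\tilde a\|\le2\tau\sqrt N .
$$

Apply Lemma 4 with $C\kappa$ in place of $\kappa$, $D=dN$ and $x=3L+d\log5$. By (3) and (7), with probability at least $1-e^{-3L}$,
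$$
\|\widehat\Theta_Q-\bar\Theta\|^2\lesssim\frac{\sigma^2}N\Big\{\kappa(dN)^{r/2}L^{1-r/2}\Phi(dN/L)+N\kappa+d+L\Big\}\lesssim\psi+\sigma^2d^2L .
$$
To bound the cost of selection, use $1/\sigma\le\kappa^{1/r}$ and $d^2\log\kappa\le d^2\log d^2+\kappa$. These give
$$
\bar\sigma^2p_Q^2\lesssim\sigma^2\{L+d^2\log(1+4\tau/\sigma)\}\lesssim\sigma^2(d^2L+\kappa).
$$
Lemma 5 now yields $\|\widehat\Theta-\bar\Theta\|^2\lesssim\psi+h^2d^2L/m$.

*Induction.* By (9), the loss at $t_{i+1}$ is at most $C\{\psi(t_i)+h^2d^2L/m(t_i)\}$, where $C$ does not depend on $C_0$. For large $C_0$ this is at most $1/4$, so the argument applies to the next stage. There are at most $T$ blocks, so the total failure probability is at most $CTe^{-3L}$.

For $t_{i+1}\le t<t_{i+2}$ we have $t\le4t_i$. Hence $\psi(t_i)\le4\psi(t)$, $m(t)\le4m(t_i)$ and $w(t)\le4w(t_i)$. Since time $t_{i+1}$, the subspace has moved by at most $\delta w(t)\le\psi(t)^{1/2}$. As $t_1\le2t_0$, this proves (5) and its variant for $r>1$.

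Finally, if $(s^2m(t)/h^2)^{r/2}\ge d^2L$, then $h^2d^2L/m(t)\le2\psi(t)$ by (7). ∎

**Proof of Theorem 2.** Lemma 2 and (9) still apply. Let $y=\bar\sigma(\sqrt d+\sqrt{8L})$. With probability at least $1-e^{-3L}$, every row of $\bar Y^+-\bar\Theta$ has norm at most $y$. Row $k$ of $\widehat\Theta-\bar\Theta$ then has norm at most $3(\|\bar\Theta_{k\cdot}\|\wedge y)$.

Split $\bar\Theta=P_N\bar\Theta+(I-P_N)\bar\Theta$. Lemma 3(a) and $y^2\lesssim dh^2L/w$ give
$$
\|\widehat\Theta-\bar\Theta\|_F^2\lesssim ds^ry^{2-r}+d\delta^2w^2\lesssim d^2\psi(t_i).
$$
The induction is the same as for Theorem 1. ∎

### 5.2 Lower bound

For $B\in\mathbb R^{(n-d)\times d}$ with $\|B\|\le1/2$, put
$$
J_B=(I-B^\top B)^{1/2},\qquad V_B=\begin{pmatrix}J_B\\B\end{pmatrix}.
$$
Let $f_B$ be the density of $\mathcal N(0,I+\lambda V_BV_B^\top)$.

**Lemma 6.** *(a) $\frac12\|B-B'\|\le l^{1/2}(V_B,V_{B'})\le4\|B-B'\|$.*

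*(b) Let $B,B'$ arise from $B_0$ by replacing the same zero row with $\vartheta^\top$ and $\vartheta'^\top$, respectively. If $\|\vartheta\|,\|\vartheta'\|\le\beta$ and $\lambda^2\beta^4\le10^{-3}$, then*
$$
\int\frac{f_Bf_{B'}}{f_{B_0}}\le\exp\big(\vartheta^\top\vartheta'/h^2+C\lambda^2\beta^4\big).
$$

Assume (6), and take $m,N,w$ from (4). In the rest of this subsection, and in the proofs of Lemmas 7 and 8, put
$$
\sigma=\frac h{\sqrt m},\quad \kappa=\Big(\frac s\sigma\Big)^r,\quad p=\sqrt{\frac L{dN}},\quad K=\kappa p^{-r}\Phi(p^{-2}),\quad \nu=\frac{d\kappa}K .
$$
With $\psi=\psi(t)$, relations (6) and (7) give
$$
\kappa\ge\frac{d^2L}2,\qquad \sigma^2dp^2K\asymp\psi,\qquad \kappa\sigma^2\le2\psi,\qquad \frac d2\le\kappa L^{-r/2}\le K\lesssim ne^{-L/A}.\tag{10}
$$
If $N\ge2$, then $m=\lfloor m_*\rfloor$, so that
$$
\kappa\sigma^2\le8\delta^2m^2 .\tag{11}
$$

Define a profile $\theta^\circ\in\mathbb R^d$ as follows, and let $\bar\theta$ be the mean of its entries.

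* *Case I* ($r>1$ or $p\ge1$): $\theta_j^\circ=p$.
* *Case II* ($r\le1$ and $p<1$): $\theta_j^\circ=1\wedge(\nu/j)^{1/r}$.

We draw a *configuration* $H=(H_1,\dots,H_N)$ of $(n-d)\times d$ matrices. Independently of the others, each row index is *active* with probability $\pi=K/(n-d)$. For an active index, the corresponding rows of $H_1,\dots,H_N$ are independent uniform permutations of $\theta^\circ$. All other rows are zero. Let $\bar H$ have all entries equal to $\bar\theta$ in the active rows, and zero elsewhere.

Call $H$ *$C_1$-regular* if

1. at most $C_1K$ rows are active;
2. every $H_b$ is $C_1\kappa$-sparse;
3. $\|H_b-\bar H\|^2\le C_1\kappa$ for every $b$.

Place $H_b$ at time $t-(b-1)m$. Let $\alpha_b(u)$ be the weights of linear interpolation between these times, with constant extension on both sides. Put $\rho\equiv1$ if $t\le w_*$, and $\rho(u)=1\wedge(1-(t-u)/w)_+$ otherwise. For a small constant $\gamma=\gamma(r,A)$ define
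$$
B(u)=\gamma\sigma\rho(u)\sum_b\alpha_b(u)H_b,\qquad V(u)=V_{B(u)},\qquad \Lambda(u)=\lambda I .
$$
The entries within a row are reshuffled every $m$ steps, whereas the row sums change only on the scale $w$.

**Lemma 7.** *(a) $\bar\theta\asymp p$ and $\|\theta^\circ\|^4\lesssim L(d+L)/N$.*

*(b) There are constants $C_1\le C_2$ such that $H$ is $C_1$-regular with probability at least $1/2$. Deactivating a row preserves $C_1$-regularity. Activating one row of a $C_1$-regular configuration gives a $C_2$-regular one.*

*(c) If $\gamma$ is small and $H$ is $C_2$-regular, then $\|B(u)\|\le1/2$ for all $u$, and the path satisfies (A2) and (A3).*

**Lemma 8.** *Fix a $C_1$-regular configuration in which row $i$ is inactive, and let $\mathbf P_0$ be the law of $x(1),\dots,x(t)$. Let $\mathbf P_1$ be the mixture obtained by activating row $i$. For small $\gamma$,*
$$
\mathbf E_0(d\mathbf P_1/d\mathbf P_0)^2\le e^{C\gamma^2L}.
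$$

**Proof of Theorem 3.** By (10), for large $n$ we have $d\le n/2$ and $\pi\lesssim e^{-L/A}$. Choose $\gamma$ small and then $n_0$ large, so that $\pi e^{C\gamma^2L}\le1/4$.

Let $\mathcal H$ be the finite set of $C_2$-regular configurations. Given $\widehat V$, choose $\widehat H\in\mathcal H$ minimizing $l(\widehat V,V_{\gamma\sigma\widehat H_1})$. Denote the active sets of $H$ and $\widehat H$ by $\mathcal I$ and $\widehat{\mathcal I}$.

Fix $i$ and condition on the other rows. With probability at least $1/2$, they form a $C_1$-regular configuration when row $i$ is inactive. In that case $H\in\mathcal H$ whatever row $i$ is, and we distinguish two possibilities.

* If $\mathbf P_0(i\in\widehat{\mathcal I})\ge\pi$, row $i$ is misclassified with probability at least $(1-\pi)\pi\ge\pi/2$.
* Otherwise Lemma 8 and the Cauchy–Schwarz inequality give $\mathbf P_1(i\in\widehat{\mathcal I})\le1/2$. The misclassification probability is again at least $\pi/2$.

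Summing over $i$ gives
$$
\mathbf E\big[1_{\{H\in\mathcal H\}}\,|\widehat{\mathcal I}\triangle\mathcal I|\big]\ge K/4 .
$$
The variable under the expectation is at most $2C_2K$. It is therefore at least $K/8$ with probability at least $1/(16C_2)$.

On that event, apply Lemma 6(a) and multiply $\widehat H_1-H_1$ by the unit vector $d^{-1/2}(1,\dots,1)^\top$. This gives
$$
16\,l(\widehat V,V(t))\ge\gamma^2\sigma^2\|\widehat H_1-H_1\|^2\ge\gamma^2\sigma^2d\bar\theta^2\,|\widehat{\mathcal I}\triangle\mathcal I|\gtrsim\gamma^2\psi .
$$
The same probability bound must then hold for some fixed $H\in\mathcal H$. Its path is admissible by Lemma 7(c). ∎

## Conclusions

Under (6) and the start-up conditions, $\psi(t)$ is the minimax error for tracking a moving subspace with a weak-$l_r$ basis. This extends the SCPAST theorem to moving subspaces and gives the exact dependence on the rank. Two questions remain open. We do not know whether $\psi(t)$ can be attained in time polynomial in both $n$ and $d$. Also, for $\delta>0$ our window lengths depend on $\delta$, $s$ and $r$, and we have not studied a data-driven choice.

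## Appendix A. Proofs of Lemmas

### Proof of Lemma 1

Let $U=\mathbf E\widehat\Sigma-I\succeq0$, $P=P(t_0)$ and $\varepsilon=80\sqrt{L/t_0}\le1/2$. By Lemma 9 in dimension one, with probability at least $1-2e^{-3L}$,
$$
|(\widehat\Sigma-I-U)_{ij}|\le\varepsilon\sqrt{(1+U_{ii})(1+U_{jj})}\quad\text{for all }i,j.
$$
Then $U_{ii}\ge\varepsilon/2$ for $i\in G$, and $U_{ii}\le6\varepsilon$ for $i\notin G$.

Put $\eta=\sum_iU_{ii}\wedge\varepsilon$, and let $\widehat U$ be $(\widehat\Sigma-I)_{GG}$ padded with zeros. Since $\|U\|\le\tau\lambda$ and $\operatorname{tr}U\le\tau\lambda d$,
$$
\|\widehat U-U\|\le\varepsilon\sum_{i\in G}(1+U_{ii})+2\Big(\|U\|\sum_{i\notin G}U_{ii}\Big)^{1/2}\le2\eta+\varepsilon\tau\lambda d+2\sqrt{6\tau\lambda\eta}.
$$
For the coordinate vectors $e_i$,
$$
U_{ii}\le2\tau\lambda\Big(\|Pe_i\|^2+\frac1{t_0}\sum_{u\le t_0}\|(P(u)-P)e_i\|^2\Big).
$$
Also $\|P(u)-P\|_F^2\le2d\delta^2t_0^2$. By Lemma 3(a),
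$$
\eta/\lambda\lesssim ds^r(\varepsilon/\lambda)^{1-r/2}+d\delta^2t_0^2 .
$$

For large $C_0$ we conclude that $\|\widehat U-U\|\le\lambda/10$ and $\|(I-P)U\|\le\tau\lambda\delta t_0\le\lambda/10$. The $d$-th eigenvalue of $U$ is at least $\lambda(1-\delta^2t_0^2)\ge0.9\lambda$, so that of $\widehat U$ is at least $0.8\lambda$. Hence
$$
\|(I-P)\widehat V(t_0)\|\le\|(I-P)\widehat U\|/(0.8\lambda)\le1/4 .\qquad∎
$$

### Proof of Lemma 2

The vectors $\xi(u)-z(u)\sim\mathcal N(0,2I)$ are independent of each other and of $\mathcal F$. Given $\mathcal F$, the matrices $\Upsilon_b-\Theta_b$ are therefore independent, with i.i.d. $\mathcal N(0,\Gamma_b)$ rows. This proves part 1 whenever $\Gamma_b\preceq\sigma^2I/2$ for all $b$.

Condition on $W$. For $u$ in block $b$,
$$
\mathbf Ef(u)f^\top(u)\preceq(\tau\lambda+2)I_d,\qquad \mathbf E\|\zeta(u)\|^2\le\tau\lambda d,\qquad \mathbf E\|(I-P_b)\zeta(u)\|^2\le\tau\lambda d\,\delta^2m^2 .
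$$
Apply Lemma 9 to the pairs $(f,f)$, $(\zeta,f)$ and $((I-P_b)\zeta,f)$. Since $m\ge C(1+1/\lambda)d^2L$, with probability at least $1-6e^{-5L}$,
$$
\|\Gamma_b\|\le\frac{4(\tau\lambda+2)}{m\lambda^2}\le\frac{\sigma^2}2,\qquad \|\Theta_b-\mathbf E\Theta_b\|\le\frac18,\qquad \|(I-P_b)(\Theta_b-\mathbf E\Theta_b)\|\le\frac{\delta m}8 .
$$

The mean is $\mathbf E\Theta_b=(m\lambda)^{-1}\sum_uV(u)\Lambda(u)V^\top(u)W$. Thus $\|\mathbf E\Theta_b\|\le\tau$ and $\|(I-P_b)\mathbf E\Theta_b\|\le\tau\delta m$. Throughout the stage $l^{1/2}(W,V(u))\le0.51$, so $W^\top\mathbf E\Theta_b\succeq I/4$.

It follows that $\|\Theta_b\|\le2\tau$, that $\|(I-P_b)\Theta_b\|\le2\tau\delta m$, and that $y^\top W^\top\Theta_by\ge1/8$ for every unit vector $y$. The smallest singular value of $R_b$ is then at least $1/8-2\tau\delta m\ge1/10$. Part 3 follows by averaging over $b$ and using $\|P_b-P_N\|\le\delta(w-m)$. ∎

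### Proof of Lemma 3

The sum in (a) is at most $\int_0^\beta2y\cdot\kappa y^{-r}dy$.

For (b), put $y_1=\beta/\sqrt D$. The inner sum is at most $g_i'+g_i''$, where
$$
g_i'=\sum_j|a_j|(|S_{ij}|\wedge y_1),\qquad g_i''=\sum_j|a_j|(|S_{ij}|\wedge c_j-y_1)_+ .
$$
We have $(\beta\wedge(g_i'+g_i''))^2\le2g_i'^2+2\beta g_i''$. By the Cauchy–Schwarz inequality and (a), $\sum_ig_i'^2\lesssim D\kappa y_1^{2-r}=\kappa D^{r/2}\beta^{2-r}$. Finally,
$$
\sum_i(|S_{ij}|\wedge c_j-y_1)_+\le\kappa\Big(\int_{y_1}^{c_j}y^{-r}dy\Big)_+ .\qquad∎
$$

### Proof of Lemma 4

Write $\Omega=\kappa D^{r/2}L^{1-r/2}\Phi(D/L)$. Since $r\le1$, we have $\Omega\ge\kappa\sqrt{DL}\ge1$.

Put $E^\circ_{ij}=[E_{ij}]_1$ and $S'=S+E-E^\circ$. A column of $E-E^\circ$ has at most $\kappa(1+y)^{-2}\le\kappa y^{-r}$ entries of modulus greater than $y$. Hence $S'$ is $4\kappa$-sparse.

Decompose $\sum_ja_j\varphi_{qj}(Y_{ij})=\mu_{qi}+\eta_{qi}+\xi_{qi}$, where
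$$
\mu_{qi}=\sum_ja_j\{\varphi_{qj}(Y_{ij})-\varphi_{qj}(E^\circ_{ij}+Z_{ij})\},\qquad \eta_{qi}=\sum_ja_j\mathbf E\varphi_{qj}(E^\circ_{ij}+Z_{ij}),
$$
and $\xi_{qi}$ is the centred remainder. Then $\sum_q\mu_q=S'a$ and $\sum_q\eta_q=E^\circ a$. By (8), with entrywise operations on vectors,
$$
\|\mathcal L(Y,a)-(S+E)a\|\le\sum_{q\ge0}\Big(\big\||\mu_q|\wedge2\beta_q\big\|+\big\||\eta_q|\wedge2\beta_q\big\|+\big\|(|\xi_q|-\beta_q)_+\big\|\Big).\tag{12}
$$

*The sparse part.* We have $|\mu_{qi}|\le\sum_j|a_j|(|S'_{ij}|\wedge2^{q+1}\omega_j)$. Put $y_0=\sqrt{L/D}$. Splitting the following integral at $2^{q+1}(1+y_0)$ gives
$$
\Big(\int_{2^{-q}y_0}^{2^{q+1}\omega_j}y^{-r}dy\Big)_+\lesssim2^{q(1-r)}\Big\{(q+1)\,y_0^{1-r}\Phi(D/L)+y_0^{-r}\sqrt L\,|a_j|\Big\}.
$$
Apply Lemma 3(b) with $\beta=2^{-q}\sqrt L$. Using $\sum_j|a_j|\le\sqrt D$ and $\sqrt{DL}\,y_0^{1-r}=Ly_0^{-r}=D^{r/2}L^{1-r/2}$, we obtain
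$$
\big\||\mu_q|\wedge2\beta_q\big\|^2\lesssim(q+1)2^{-qr}\,\Omega .
$$

*The drift part.* For a standard normal $Z_0$ let $F(y)=\mathbf E\varphi_{qj}(y+Z_0)$, and put $c_{qj}=F'(0)$. Then $F(0)=0$, $|F'|\le1$ and $|F''(y)|=|\mathbf EZ_0\varphi'_{qj}(y+Z_0)|\le1$. Treating $|y|\le1$ and $|y|>1$ separately gives
$$
|F([y]_1)-c_{qj}y|\le2y^2 .
$$
Moreover $0\le c_{qj}\le4^{1-q}$, because $c_{qj}\le\mathbf P(|Z_0|>2^{q-1})$ for $q\ge1$.

So $\eta_q$ is the sum of the vector $E\,(a_jc_{qj})_j$ and a vector of $l_1$-norm at most $2\kappa\sqrt D$. Therefore
$$
\big\||\eta_q|\wedge2\beta_q\big\|\le4^{1-q}\|E\|+(4\beta_q\kappa\sqrt D)^{1/2}\lesssim4^{-q}\|E\|+2^{-q/2}\sqrt\Omega .
$$

*The noise.* Let $\varsigma_q=2^{q-3}\sqrt L$. For $q\ge1$ put $z=E^\circ_{ij}+Z_{ij}$ and $X=\pm\varsigma_qa_j\varphi_{qj}(z)$. If $X\ne0$, then $|z|>2^{q-1}\omega_j$. In that case $\varsigma_q|a_j|\le|z|/4$ and $\varsigma_q\le\sqrt L|z|/4$. Since $|\varphi_{qj}(z)|\le|z|$,
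$$
\log\mathbf Ee^{X-\mathbf EX}\le\tfrac12\mathbf EX^2e^{|X|}\le\frac{La_j^2}{32}\,\mathbf Ez^4e^{z^2/4}\le6La_j^2 .
$$
The last step uses $\mathbf Ez^4e^{z^2/4}\le76\sqrt{2e}<192$, valid for $|\mathbf Ez|\le1$.

By independence over $j$, $\mathbf Ee^{\pm\varsigma_q\xi_{qi}}\le e^{6L}$. This also holds for $q=0$, because $\xi_{0i}$ is a centred 1-Lipschitz function of $Z$. As $\varsigma_q\beta_q=7L$, we get $\mathbf P(|\xi_{qi}|>\beta_q+y)\le2e^{-L-\varsigma_qy}$. Hence
$$
\mathbf E\big\|(|\xi_q|-\beta_q)_+\big\|^2\le4ne^{-L}\varsigma_q^{-2}\lesssim4^{-q}.
$$

*Concentration.* The three bounds show that the left side of (12) has mean at most $C(\sqrt\Omega+\|E\|)$. The functions $\varphi_{qj}$ are nondecreasing and sum to the identity, so
$$
|\mathcal L(Y,a)_i-\mathcal L(Y',a)_i|\le\sum_j|a_j|\sum_q|\varphi_{qj}(Y_{ij})-\varphi_{qj}(Y'_{ij})|=\sum_j|a_j||Y_{ij}-Y'_{ij}| .
$$
Thus the left side of (12) is 1-Lipschitz in $Z$ for the Frobenius norm. Gaussian concentration finishes the proof. ∎

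### Proof of Lemma 5

Given $\mathcal F$, the candidates are independent of $\bar Y^-=\bar\Theta+\bar\sigma Z$. We have $|u_{cc'}^\top Zv_{cc'}|\le p_c+p_{c'}$ for all pairs, except with probability at most $2(\sum_ce^{-p_c^2/2})^2=8e^{-3L}$. On this event, $\operatorname{crit}(c)\le\|\widehat\Theta_c-\bar\Theta\|+2\bar\sigma p_c$ for every $c$.

Let $\hat c$ be the selected index. Keep only the pair $\{c,\hat c\}$ in the two maxima defining $\operatorname{crit}(c)$ and $\operatorname{crit}(\hat c)$. The penalties cancel in the sum, and the triangle inequality gives
$$
\|\widehat\Theta_{\hat c}-\widehat\Theta_c\|\le\operatorname{crit}(\hat c)+\operatorname{crit}(c)\le2\operatorname{crit}(c).
$$
Adding $\|\widehat\Theta_c-\bar\Theta\|$ proves the claim. ∎

### Proof of Lemma 6

The difference $X=J_B-J_{B'}$ solves $J_BX+XJ_{B'}=J_B^2-J_{B'}^2$, and $J_B,J_{B'}\succeq\frac{\sqrt3}2I$. Hence
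$$
\|J_B-J_{B'}\|\le\|J_B^2-J_{B'}^2\|/\sqrt3\tag{13}
$$
in both the spectral and the Frobenius norm.

(a) The upper bound follows from (13) and $l^{1/2}(V_B,V_{B'})\le2\|V_B-V_{B'}\|$. For the lower bound, note that $J_B^2$ and $BJ_B$ are blocks of $V_BV_B^\top$. Then use (13) in the identity
$$
(B-B')J_B=(BJ_B-B'J_{B'})+B'(J_{B'}-J_B).
$$

(b) Let $e$ be the coordinate vector of the replaced row, $V_0=V_{B_0}$ and $\Sigma_0=I+\lambda V_0V_0^\top$. Then $\Sigma_0e=e$. Write $V_B=\tilde V+e\vartheta^\top$, so that $e^\top\tilde V=0$. By (13), $\|\tilde V-V_0\|_F\le\beta^2$. Consequently
$$
\Delta:=\lambda\Sigma_0^{-1/2}(V_BV_B^\top-V_0V_0^\top)\Sigma_0^{-1/2}=ye^\top+ey^\top+U,\qquad y=\lambda\Sigma_0^{-1/2}\tilde V\vartheta\perp e .
$$
Here $U$ is symmetric, has $e$ as an eigenvector, and satisfies $\|U\|_F\le3\lambda\beta^2$. Define $\Delta',y',U'$ from $B'$ in the same way. Since $\lambda^2V_0^\top\Sigma_0^{-1}V_0=I/h^2$,
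$$
\operatorname{tr}\Delta\Delta'=2y^\top y'+\operatorname{tr}UU'\le2\vartheta^\top\vartheta'/h^2+13\lambda^2\beta^4 .
$$
Taking $B'=B$ and using $h^{-2}\le\lambda$ gives $\|\Delta\|_F^2\le3\lambda\beta^2<1/2$. The same holds for $\Delta'$.

Gaussian integration yields $\int f_Bf_{B'}/f_{B_0}=\det(I-\Delta\Delta')^{-1/2}$. For complex $|z|\le1/2$ we have $|\log(1-z)+z|\le|z|^2$. Summing over the eigenvalues of $\Delta\Delta'$ and using Schur's inequality gives
$$
-\log\det(I-\Delta\Delta')\le\operatorname{tr}\Delta\Delta'+\|\Delta\Delta'\|_F^2\le2\vartheta^\top\vartheta'/h^2+22\lambda^2\beta^4 .\qquad∎
$$

### Proof of Lemma 7

(a) In Case I, $\bar\theta=p$ and $\|\theta^\circ\|^2=L/N$.

In Case II, $p^{-r}\Phi(p^{-2})\lesssim p^{-5/4}$. If $N\ge2$, then (11), (7) and (10) give
$$
N^2\kappa\sigma^2\lesssim\delta^2w^2\lesssim\kappa\sigma^2p^{-5/4}L/N .
$$
Thus $N^3\lesssim(dLN)^{5/8}$, and so $N\lesssim(dL)^{1/3}$. This is also true for $N=1$. It follows that $\nu\gtrsim dp^{5/4}\gtrsim(dL)^{1/6}$, so $1\le\nu\le d$ for $n\ge n_0$.

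For $r<1$ we now have $\sum_j\theta_j^\circ\asymp\nu\asymp dp$. For $r=1$ we have $\sum_j\theta^\circ_j\asymp\nu\log(ed/\nu)\asymp dp$. In both cases $\|\theta^\circ\|^2\lesssim\nu\lesssim dp=\sqrt{dL/N}$.

(b) By Markov's inequality, at most $C_1K/3$ rows are active with probability at least $1-3/C_1$. In Case I this implies property 2, because $K\le3\kappa p^{-r}$. Property 3 is trivial in that case.

In Case II, the number of entries above $2^{-q}$ in a given column of $H_b$ is binomial with mean at most $\kappa2^{qr}$. It exceeds $\frac12C_1\kappa2^{qr}$ with probability at most $2^{-C_1\kappa2^{qr}/2}$. There are $dN\lesssim\kappa$ columns in all. A union bound over the columns and over $q\ge1$ gives property 2 with probability at least $0.9$, for large $C_1$.

The rows $y_i$ of $H_b-\bar H$ are independent and satisfy
$$
\Big\|\sum_i\mathbf Ey_iy_i^\top\Big\|\le\frac{2K\|\theta^\circ\|^2}d\lesssim\kappa,\qquad \mathbf E\Big\|\sum_i(y_iy_i^\top-\mathbf Ey_iy_i^\top)\Big\|_F^2\le K\|\theta^\circ\|^4\lesssim\kappa d^2p .
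$$
Also $Nd^2p=d\sqrt{dLN}\lesssim\kappa$. Chebyshev's inequality and a union bound over $b$ give property 3 with probability at least $0.9$, for large $C_1$.

Deactivating a row clearly preserves all three properties. Activating one adds $1\le2K$ to the number of active rows. It adds at most one entry above $y$ to a column, and only when $y<\sqrt L$, in which case $\kappa y^{-r}\ge1/2$. It adds at most $d\le2\kappa$ to $\|H_b-\bar H\|^2$. So we may take $C_2=C_1+2$.

(c) By (10), $\|H_b\|^2\lesssim Kd\bar\theta^2+\kappa\lesssim\psi/\sigma^2$. Hence $\|B(u)\|\le C\gamma\sqrt\psi\le1/2$. By property 3,
$$
\|B(u+1)-B(u)\|\lesssim\gamma\Big(1_{\{t>w_*\}}\frac{\sqrt\psi}w+1_{\{N\ge2\}}\frac{\sigma\sqrt\kappa}m\Big)\lesssim\gamma\delta .
$$
The last step uses (11) and the equality $\psi=\delta^2w_*^2$ for $t>w_*$. Lemma 6(a) now gives (A3).

Each entry of $B(u)$ is at most $\gamma\sigma$ times the larger of the corresponding entries of two neighbouring matrices $H_b$. So $B(u)$ is $C\gamma^rs^r$-sparse, with entries at most $y_0=\gamma\sigma\sqrt L$. Put $k_0=\gamma^r(s/y_0)^r=\kappa L^{-r/2}\ge d/2$. By Lemma 3(a), the columns of $B=B(u)$ have squared norm at most $Ck_0y_0^2$.

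The same bound holds for the columns of $J_B-I=-(I+J_B)^{-1}B^\top B$. Such a column has at most
$$
d\wedge(Ck_0y_0^2/y^2)\lesssim k_0(y_0/y)^r=\gamma^r(s/y)^r
$$
entries of modulus above $y$.

For small $\gamma$, a column of $V_B$ thus has at most $\frac12(s/y)^r$ off-diagonal entries of modulus above $y$. If there is at least one, counting the diagonal entry at most doubles their number. If there is none, the total count is at most $1_{\{y<1\}}\le(s/y)^r$. This proves (A2). ∎

### Proof of Lemma 8

Let $(\theta_b)$ and $(\theta_b')$ be two independent draws of the $N$ permutations in row $i$. Put $\vartheta(u)=\gamma\sigma\rho(u)\sum_b\alpha_b(u)\theta_b$, and define $\vartheta'(u)$ likewise. Their norms are at most $\beta=\gamma\sigma\|\theta^\circ\|$. By Lemma 7(a) and the first condition in (6),
$$
\lambda^2\beta^4\lesssim\gamma^4\,\frac{(1+1/\lambda)^2L(d+L)}{Nm^2}\lesssim\frac{\gamma^4L}w .
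$$
This is below $10^{-3}$ for small $\gamma$. At most $2w$ of the times $1\le u\le t$ have $\rho(u)>0$. Independence of the observations and Lemma 6(b) give
$$
\mathbf E_0\Big(\frac{d\mathbf P_1}{d\mathbf P_0}\Big)^2\le e^{C\gamma^4L}\,\mathbf E\exp\Big(\sum_b\theta_b^\top y_b\Big),\qquad y_b=\frac{\gamma^2}m\sum_{u=1}^t\rho^2(u)\alpha_b(u)\sum_{b'}\alpha_{b'}(u)\theta'_{b'} .
$$
We have $\sum_{u=1}^t\rho^2(u)\alpha_b(u)\le3m$. So the entries of $y_b$ are nonnegative, with sum at most $3\gamma^2d\bar\theta$.

In Case I the exponent is at most $3\gamma^2Ndp^2=3\gamma^2L$.

In Case II the entries of $\theta_b$ and $y_b$ lie in $[0,1]$. Condition on $(\theta'_b)$. Negative association of a uniform permutation, together with $e^x\le1+2x$ on $[0,1]$, gives
$$
\mathbf Ee^{\theta_b^\top y_b}\le\prod_j(1+2\bar\theta y_{bj})\le e^{6\gamma^2d\bar\theta^2}.
$$
The $\theta_b$ are independent, and $Nd\bar\theta^2\lesssim L$. The claim follows. ∎

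## Appendix B. Concentration inequalities

**Lemma 9.** *Let $(y_u,y_u')$, $u=1,\dots,m$, be independent pairs of centred Gaussian vectors with $\mathbf E\|y_u\|^2\le a^2$ and $\mathbf E\|y_u'\|^2\le a'^2$. If $m\ge L$, then with probability at least $1-2e^{-5L}$,*
$$
\Big\|\sum_u(y_uy_u'^\top-\mathbf Ey_uy_u'^\top)\Big\|_F\le80\,aa'\sqrt{mL}.
$$

*Proof.* We use the Bernstein inequality of [16]. If $X_1,\dots,X_m$ are independent centred elements of a Hilbert space with $\mathbf E\|X_u\|^k\le\frac12k!B^k$ for all $k\ge2$, then
$$
\mathbf P\Big(\Big\|\sum_uX_u\Big\|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2mB^2+2By}\Big).
$$
Since $\mathbf E\|y_u\|^{2k}\le2^kk!\,a^{2k}$, and likewise for $y_u'$, our summands satisfy the moment condition with $B=6aa'$. Take $y=B(\sqrt{10mL}+10L)$. ∎

We have also used the following standard facts.

* If $F$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbf Ee^{\varsigma(F-\mathbf EF)}\le e^{\varsigma^2/2}$ for all real $\varsigma$. In particular, $\mathbf P(F>\mathbf EF+\sqrt{2x})\le e^{-x}$.
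* A subset of a ball of radius $R$ in a $k$-dimensional normed space contains an $\varepsilon$-net of itself with at most $(1+2R/\varepsilon)^k$ points.
* A binomial variable $X$ satisfies $\mathbf P(X\ge y)\le2^{-y}$ for $y\ge6\,\mathbf EX$.
* If $\theta$ is a uniform permutation of a fixed vector and the $F_j$ are nonnegative and nondecreasing, then $\mathbf E\prod_jF_j(\theta_j)\le\prod_j\mathbf EF_j(\theta_j)$ [17].
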